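# On Relaying without Global Channel Knowledge: Block Fading and the Kakeya Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compress-forward comes within a constant of the cut-set bound on Gaussian relay channels when the destination knows all fading gains. We ask what remains of this when the gain into the relay is known only to the relay and is constant over $T$ channel uses. Our channels are real with peak amplitude $A$, the fading gain is uniform on $[1,2]$, and the relay has a noiseless outgoing link.

For a one-way relay channel with a two-antenna source and a static direct link, the question is equivalent to the Kakeya conjecture in $\mathbb R^{T+1}$, in its discretized form for tubes filled to a fixed density. If the conjecture holds, the gap to the cut-set bound tends to infinity at every link rate $r\log A$ with $0<r<1$. If it fails, the gap is zero for some such $r$ and infinitely many $A$. The same conjecture is equivalent to the collapse of the degrees of freedom of the associated broadcast channel. The theorem of Wang and Zahl then settles both questions for $T=2$.

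For the two-way relay channel without direct links, we find the capacity region for $T=2$ to within $O(\log\log A)$ bits. For every $T$, at link rate $\log A$, the symmetric degrees of freedom lie between $\frac{T+1}{T+2}$ and $\frac{T+2}{T+3}$. Assuming the Kakeya maximal conjecture, we determine the degrees of freedom of both relay channels for every $T$.

## I. Introduction

A compress-forward (CF) relay describes its received signal without decoding it. To use the description, the destination needs the gains through which that signal passed. In their analysis of the fading two-way relay channel (TWRC), Zhong, Abu Al Haija and Vu [1] accordingly give both users the gains of the links into the relay. Only the relay can measure these gains, however, and reporting them uses the same link that carries the description.

Is this cost unavoidable, or can structured codes let the relay extract something useful that does not depend on the gains? We study this question under block fading. As the gain $g$ varies, the point $(g,\,gx_1+x_2)$ traces a line in $\mathbb R^{T+1}$. Avoiding the cost turns out to require lines of many directions packed into a small set. Whether that is possible is the Kakeya problem.

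### A. Related work

*1) Relaying with global channel knowledge*

- CF is due to Cover and El Gamal [2]. Quantize-map-forward [3] and noisy network coding [4] achieve the cut-set bound of Gaussian networks within a constant for unicast and multicast traffic. Kolte, Özgür and El Gamal [5] treat fast fading with all gains known at the destination.
- The roles of binning, joint decoding and message repetition are examined in [1]. Hou and Kramer [6] obtain the noisy network coding rates with short messages.
- With fixed gains and no direct links, Nam, Chung and Lee [7] find the TWRC capacity region within half a bit.

*2) Relaying with limited channel knowledge*

- Kang, Simeone, Kang and Shamai [8] and Song et al. [9] give achievable rates when the central decoder lacks the gains. The idea of compressing the gain along with the signal appears in [8].
- Sebastian and Diggavi [10] find the generalized degrees of freedom (DoF) of the noncoherent single-antenna diamond network, using a converse of cut-set type.

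*3) Converses under channel uncertainty*

- Lapidoth, Shamai and Wigger [11] conjectured that a two-antenna broadcast channel with imprecise transmitter knowledge has only one DoF. Davoodi and Jafar [12] proved this with aligned image sets.
- That proof assumes that gains at different times have a bounded joint density, which excludes block fading with $T\ge2$. Coherence time is known to change the DoF of some networks [13].

*4) The Kakeya problem*

- A Besicovitch set is a compact set containing a unit segment in every direction. It is conjectured to have full dimension; see Wolff [14] for this and stronger forms. Córdoba [15] proved the maximal form in the plane, and Wang and Zahl [16] proved the set conjecture in $\mathbb R^3$.
- Green and Ruzsa [17] study an entropy formulation of the arithmetic Kakeya conjecture, a different statement about finitely many rational slopes. We know of no earlier equivalence between the Euclidean problem and a capacity question.

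### B. Summary of main results

All results concern the real, amplitude-limited models of Sections II-A and III-A.

- For the one-way channel, we turn any small Kakeya-type set into a code that meets the cut-set bound up to an explicit link rate (Theorem 2). We also prove a converse for arbitrary codes. Together these show that the constant gap is lost, at all link rates $r\log A$ with $0<r<1$, exactly when the fixed-density Kakeya conjecture holds in $\mathbb R^{T+1}$ (Theorem 3).
- The block-fading version of the conjecture in [11] is equivalent to the same statement. It is therefore true for $T=2$ (Corollary 4).
- For the TWRC without direct links, the independence of the two messages lets us avoid the Kakeya problem when $T=2$. We obtain the capacity region within $O(\log\log A)$ bits, even with adaptive encoders. For every $T$ we obtain an outer bound beyond the cut-set bound (Theorem 6).
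- Under the Kakeya maximal conjecture, CF with a quantized gain is DoF-optimal in both channels. It is time-shared with direct transmission in one and with decode-forward in the other (Theorems 4 and 6).

Our exact DoF formulas remain conditional for $T\ge2$ in the one-way channel and for $T\ge3$ in the TWRC. We prove no new case of the Kakeya conjecture.

## II. One-Way Relay Channel

Logarithms are base 2. The amplitude $A\ge4$ is an integer, and $L=\log A$. One DoF means a rate of $L+o(L)$. We write $[x]$ for coordinatewise rounding, $\|x\|$ for the maximum norm, $|E|$ for volume or cardinality, and $h(\cdot)$ for differential entropy. The constant $c$ may change from line to line. Both $c$ and the constants in $O(\cdot)$ depend only on $T$.

### A. Block-fading one-way relay channel model

In each fading block the source sends $X_1,X_2\in[-A,A]^T$ from its two antennas. The destination and the relay receive

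$$Y=X_1+Z,\qquad Y_r=gX_1+X_2+Z_r. \tag{1}$$

The noise entries are independent $\mathcal N(0,1)$. The scalar $g$ is uniform on $[1,2]$, independent of the noise and across blocks. Only the relay knows it, so the relay observes $V=(g,Y_r)$.

A code spans $n$ blocks. The source maps a uniform message $M\in[1:2^{nTR}]$ to $X=(X_1,X_2)$. The relay sends an arbitrary function $J\in[1:2^{nTR_0}]$ of its observations over a noiseless link. The destination decodes from $(Y,J)$. In converse arguments, symbols without a time index denote whole sequences.

Let $C(A,R_0)$ be the capacity under vanishing average error probability. Let $C_d=L+O(1)$ be the capacity of the direct link. The cut-set bound is the minimum of $C_d+R_0$ and a term equal to $2L+O(1)$. For $R_0=rL$ with $r<1$ and $A$ large, the gap to the cut-set bound is therefore

$$\Delta(A,R_0)=C_d+R_0-C(A,R_0)\ \ge 0 .$$

### B. Achievable rate for compress-forward with a quantized gain

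**Theorem 1.** *For every $T$,*

$$C(A,R_0)\ge L+\min\Big\{L,\ \frac{T}{T+1}R_0\Big\}-O(1). \tag{2}$$

*If the destination also knows $g$, the rate $L+\min\{L,R_0\}-O(1)$ is achievable.*

*Proof.* Draw all input entries independently and uniformly from the integers in $[-A,A]$. Let $\hat g=[Ag]/A$. The description $\hat V=(\hat g,[Y_r])$ of one block has entropy at most $(T+1)L+O(1)$. The vector $[Y_r]-\hat gX_1-X_2$ has bounded second moment, and $\hat g\ge1$. An integer vector with bounded second moment has bounded entropy, so

$$H(X_2|X_1,\hat V)=O(1),\qquad H(X_1|X_2,\hat V)=O(1). \tag{3}$$

Likewise $H(X_1|Y)=O(1)$.

The relay conveys $\hat V$ losslessly in a fraction $\alpha$ of the blocks. This needs link rate $\alpha(1+1/T)L+O(1)$, and joint typicality decoding achieves rate $(1+\alpha)L-O(1)$. The largest feasible $\alpha\le1$ gives (2). If the destination knows $g$, the relay omits $\hat g$. ∎

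Thus global knowledge gives a constant gap. Without it, this scheme spends a fraction $1/(T+1)$ of the link on the gain.

### C. Kakeya statements

Let $\mathcal D=\mathbb Z^T\cap[-A,A]^T$. For a slope $v\in\mathcal D$ and an offset $w\in\mathbb R^T$, define the tube

$$\tau(v,w)=\{(g,y):\ 1\le g\le2,\ \|y-gv-w\|\le1\}.$$

Call $v$ *$\lambda$-rich* for a Borel set $E\subset[1,2]\times\mathbb R^T$ if $|E\cap\tau(v,w)|\ge\lambda|\tau(v,w)|$ for some $w$. For $0<\lambda\le1$, put

$$\mu(A,\lambda)=\inf\{A^{-T}|E|:\ \text{every }v\in\mathcal D\text{ is }\lambda\text{-rich for }E\}.$$

After $y$ is divided by $A$, the tubes have width about $\delta=1/A$ and directions about $\delta$ apart. We use three forms of the Kakeya conjecture in $\mathbb R^{T+1}$. Each implies the one before it.

- **(K1)** For all $\lambda\in(0,1]$ and $\epsilon>0$, we have $\mu(A,\lambda)\ge A^{-\epsilon}$ for all large $A$.
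- **(K2)** For every $\epsilon>0$ there are $q>1$ and $c_\epsilon>0$ such that $\mu(A,\lambda)\ge c_\epsilon A^{-\epsilon}\lambda^q$ for all $A$ and $\lambda$.
- **(K3)** Statement (K2) holds with $q=T+1$.

(K1) is the fixed-density form. It implies that Besicovitch sets have full Minkowski dimension (see Corollary 3).

The Kakeya maximal conjecture states that $\|f^*_\delta\|_{L^{T+1}(S^T)}\le C_\epsilon\delta^{-\epsilon}\|f\|_{L^{T+1}}$. Here $f^*_\delta$ is the largest average of $|f|$ over a $\delta$-tube of a given direction. Applied to an indicator function, it gives (K3). It holds for $T=1$ [15].

For $T=2$, Wang and Zahl [16, Theorem 1.2] prove the following. For every $\epsilon>0$ there is $q>1$ such that, for small $\delta$,

$$\Big|\bigcup_\tau Y(\tau)\Big|\ge\delta^\epsilon\lambda^q\sum_\tau|\tau|$$

whenever the $\tau$ are $\delta$-tubes in the unit ball of $\mathbb R^3$ with $\delta$-separated directions, and the sets $Y(\tau)\subset\tau$ satisfy $|Y(\tau)|\ge\lambda|\tau|$.

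This gives (K2) for $T=2$. Translate each of our tubes, together with its part of $E$, by an element of $A\mathbb Z^T$ so that $w\in[0,A)^T$. The translated parts have a union of volume at most $8^T|E|$. Then rescale into the unit ball and keep a constant fraction of the directions.

### D. Achievable rate from a Kakeya set

Fix $\lambda$ and a set $E$ with $|E|\le2A^T\mu(A,\lambda)$ for which every slope $v$ is $\lambda$-rich. Let $w(v)$ be a corresponding offset. Split the message into a part $M'$ of rate $R'<C_d$ and a part $M''$ of rate $R_0$.

*1) Codebook generation.* Generate codewords $x_1^n(m')$ with independent entries drawn from the optimal input law of the direct link. Independently, generate codewords $u^n(m'')$ with independent blocks uniform on $[0,A)^T$.

*2) Encoding.* In each block the source sends $x_1$ and

$$x_2=\big(u+w([x_1])\big)\bmod A. \tag{4}$$

*3) Decoding.* The relay decodes $M''$, treating $X_1$ as part of the channel, and forwards it. The destination decodes $M'$ from $Y$.

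Rule (4) resembles modulo precoding against known interference [18]. Here the source cannot cancel $gx_1$, because it does not know $g$. Instead it steers the interference into the small set $E$.

**Theorem 2.** *There is a constant $c_0$, depending only on $T$, such that $C(A,R_0)=C_d+R_0$ whenever*

$$TR_0\le\lambda\log\frac1{\mu(A,\lambda)}-c_0\quad\text{for some }\lambda\in(0,1].$$

*Proof.* See Appendix A. ∎

Classical Besicovitch sets already give an unbounded gain at no cost in channel description.

**Corollary 1.** *For every $T$, we have $C(A,R_0)=C_d+R_0$ whenever $R_0\le\log\log A-c$.*

*Proof.* See Appendix A. ∎

### E. Comparison with the cut-set bound

**Theorem 3.** *For each $T\ge1$, the following are equivalent for channel (1).*

1. *(K1) holds in $\mathbb R^{T+1}$.*
2. *For every $r\in(0,1)$, $\Delta(A,rL)\to\infty$ as $A\to\infty$.*
3. *For every $r\in(0,1)$, $\Delta(A,rL)>0$ for all large $A$.*

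The stronger Kakeya statements control the size of the gap.

**Theorem 4.** *Fix $T\ge1$ and $r>0$.*

1. *If (K2) holds, then $\limsup_{A\to\infty}C(A,rL)/L<1+r$. In particular, this is true for $T=2$.*
2. *If (K3) holds, then*
$$\lim_{A\to\infty}\frac{C(A,rL)}{L}=1+\min\Big\{1,\frac{Tr}{T+1}\Big\}.$$

Both theorems rest on the next lemma. It converts a volume bound in the fixed dimension $T+1$ into an entropy bound for codes of any length.

**Lemma 1.** *Let $(g,Z_r)$ have the law in (1) over $n$ blocks. Let $X=(X_1,X_2)$, with entries in $[-A,A]$, and $J$ take finitely many values and depend on $(g,Z_r)$ in any way. With $V=(g,gX_1+X_2+Z_r)$, consider the inequality*

$$H([X_1]\,|\,J)-h(V|J)\le p\,I(g,Z_r;X,J)+nB. \tag{5}$$

1. *If (K1) holds, then for every $\epsilon>0$, (5) holds for large $A$ with $p=B=\epsilon L$.*
2. *If the bound in (K2) holds for a pair $(\epsilon,q)$, then for every $p>q$, (5) holds for large $A$ with $B=2\epsilon L$.*

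*The threshold on $A$ depends neither on $n$ nor on the joint law.*

*Proof.* See Appendix B. ∎

*Proof of Theorems 3 and 4.* Take a reliable sequence of codes of rate $R$ and put $e=H(J|M)/n$. Since $J$ is a function of $(M,g,Z_r)$,

$$I(g,Z_r;X,J)\le I(g,Z_r;M,J)=ne.$$

Fano's inequality gives

$$nTR\le H(J)-ne+I(M;Y|J)+o(n). \tag{6}$$

We bound the right side in two ways. First, $H(J)\le nTR_0$ and $I(M;Y|J)\le nTC_d$. Hence

$$e\le T(C_d+R_0-R)+o(1).$$

Second, we have

$$H(J)=h(V)-h(V|J)\le nTL-h(V|J)+O(n),$$
$$I(M;Y|J)\le H([X_1]|J)+h(Y|[X_1])-h(Z)\le H([X_1]|J)+O(n).$$

If (5) holds with $p\ge1$, then (6) yields $TR\le TL+(p-1)e+B+O(1)$.

Combine the two bounds and let $R$ approach $C=L+R_0-\Delta+O(1)$. The result is

$$p\,\Delta(A,R_0)\ge R_0-B/T-O(1). \tag{7}$$

Under (K1), take $p=B=\epsilon L$. Then $\liminf\Delta(A,rL)\ge r/\epsilon-1$ for every $\epsilon$, so statement 1 of Theorem 3 implies statement 2. Statement 2 clearly implies statement 3.

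If (K1) fails, there are $\lambda$ and $\epsilon$ with $\mu(A,\lambda)<A^{-\epsilon}$ for infinitely many $A$. For $0<r<\min\{1,\lambda\epsilon/T\}$, Theorem 2 gives $\Delta(A,rL)=0$ for infinitely many $A$. This completes Theorem 3.

Under (K2), take $\epsilon=r/4$ and $p=q+1$. Then (7) gives $\liminf\Delta/L>0$.

Under (K3), let $\epsilon\downarrow0$ and $p\downarrow T+1$ in (7). This gives $\liminf\Delta/L\ge r/(T+1)$. Together with $C\le2L+O(1)$ and Theorem 1, it completes Theorem 4. ∎

*Remark 1.* DoF-optimality of the scheme in Theorem 1 for all $r$ thus lies between two forms of the Kakeya conjecture. It follows from (K3), and by Theorem 3 it implies (K1).

## III. Two-Way Relay Channel

### A. Block-fading two-way relay channel model

Two single-antenna users exchange independent uniform messages $M_i\in[1:2^{nTR_i}]$. We write $M=(M_1,M_2)$. User $i$ sends $X_i$ with entries in $[-A,A]$, and the relay observes $V=(g,Y_r)$ as in (1). There are no direct links.

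The relay has a noiseless broadcast link to both users. Before each channel use $t\le nT$ it sends a symbol $J_t$, which is a function of its past outputs and of the gains up to the current block. It sends a final symbol $J_{nT+1}$ after the last use. The alphabet sizes are fixed in advance, and their product is at most $2^{nTR_0}$. We write $J$ for the whole sequence.

The encoders may adapt, so that $X_{i,t}=f_{i,t}(M_i,J^t)$. In particular, the relay may report the gain in time for the users to precode. User $i$ decodes from $(M_i,J)$.

### B. Achievable rate region

Let $\mathcal R_T$ be the set of nonnegative pairs satisfying

$$R_i\le L,\qquad R_i+\frac1T(R_1+R_2-L)^+\le R_0,\qquad i=1,2. \tag{8}$$

**Theorem 5.** *If $(R_1,R_2)\in\mathcal R_T$, then $((R_1-c)^+,(R_2-c)^+)$ is achievable.*

*Proof.* Define $\alpha$ by $\alpha L=(R_1+R_2-L)^+$. Then $\alpha L\le\min\{R_1,R_2\}$.

In a fraction $\alpha$ of the blocks, use the inputs and the description $\hat V$ of Theorem 1. By (3), each user delivers rate $\alpha L-O(1)$. The link rate used is $\alpha(1+1/T)L+O(1)$.

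The remaining rates $R_i-\alpha L$ sum to at most $(1-\alpha)L$. Up to a constant, the relay can therefore decode both remaining parts by time division in the other blocks. It broadcasts their zero-padded modulo-two sum, at rate $\max_iR_i-\alpha L$.

The total link rate is $\max_iR_i+\alpha L/T+O(1)$. Reducing the CF fraction to $(\alpha-c/L)^+$ removes the additive constant and costs each user $O(1)$. ∎

*Remark 2.* The CF part is CF without binning in the sense of [1]. The users recover the description exactly, and no message is repeated.

### C. Comparison with outer bounds

Write $R_{\max}$ and $R_{\min}$ for the larger and the smaller of the two rates.

**Theorem 6.** *Every achievable pair satisfies $R_{\max}\le\min\{L+O(1),R_0\}$ and the following bounds.*

1. *If $T=2$, then*
$$R_1+R_2-L\le2(R_0-R_{\max})+O(\log L).$$
2. *For every $T$,*
$$2(R_1+R_2-L)\le R_{\min}+T(R_0-R_{\max})+O(\log L).$$
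3. *If (K3) holds and $R_0=rL$ with $r$ fixed, then*
$$R_1+R_2-L\le T(R_0-R_{\max})+o(L).$$

*Proof.* See Appendix C. ∎

Comparing these bounds with (8) gives the following.

**Corollary 2.** *For $T=2$ and every $R_0$, the capacity region is within $O(\log\log A)$ bits per user of $\mathcal R_2$. For $R_0=L$ and every $T$, the largest symmetric rate $R$ satisfies*

$$\frac{T+1}{T+2}L-O(1)\le R\le\frac{T+2}{T+3}L+O(\log L).$$

*The lower bound gives the exact DoF for $T=2$, where it is $3/4$, and for every $T$ for which (K3) holds.*

*Remark 3.* If the users know $g$, each achieves one DoF at $R_0=L$. The assumption that the users know the relay's incoming gain is therefore worth an unbounded number of bits at every fixed coherence time. This conclusion needs no conjecture.

## IV. Implication for Relay Networks

### A. Implication for outer bounds

Any general outer bound for networks with local channel knowledge applies to (1). Even an arbitrarily small improvement on the cut-set bound there has a geometric consequence.

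**Corollary 3.** *Fix $r\in(0,1)$. If $\Delta(A,rL)>0$ for all large $A$, then every Besicovitch set in $\mathbb R^{T+1}$ has lower Minkowski dimension at least $T+1-rT$.*

*Proof.* Theorem 2 with $\lambda=1$ gives $\mu(A,1)\ge2^{-c_0}A^{-rT}$ for large $A$.

Dilate the Besicovitch set by $2\sqrt{T+1}$. For each slope in $[-1,1]^T$, it now contains a segment whose first coordinate covers an interval $[k,k+1]$ with $k$ an integer. A fixed finite union of translates therefore contains a segment of every such slope over $[1,2]$.

The $(c/A)$-neighborhood of this union has volume at least $\mu(A,1)$. Hence the $\delta$-neighborhood of the original set has volume at least a constant multiple of $\delta^{rT}$ for all small $\delta$. ∎

### B. Implication for broadcasting

Remove the relay link from (1), and give the node that observes $V$ its own message. This is a two-antenna broadcast channel in which the transmitter knows the gains to one receiver but not to the other. It is a block-fading counterpart of the setting in [11], [12]. Let $C_{\rm sum}(A)$ be its sum capacity.

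**Corollary 4.** *We have $C_{\rm sum}(A)/L\to1$ if and only if (K1) holds in $\mathbb R^{T+1}$. In particular, the sum DoF is one for $T=2$.*

*Proof.* Always $C_{\rm sum}\ge C_d$. If (K1) fails with parameters $\lambda$ and $\epsilon$, the code of Section II-D achieves sum rate $C_d+\lambda\epsilon L/T-O(1)$ for infinitely many $A$.

Conversely, let $M'$ and $M''$ be the messages for the receivers of $Y$ and $V$. Fano's inequality gives

$$nTR'\le H([X_1]|M'')+O(n),\qquad nTR''\le nTL-h(V|M'')+O(n).$$

Apply Lemma 1 with $J=M''$, for which $I(g,Z_r;X,J)=0$. Under (K1), we get $R'+R''\le L+\epsilon L+O(1)$ for every $\epsilon>0$ and all large $A$. ∎

*Remark 4.* Any extension of the aligned image sets converse to this channel for all $T$ would therefore prove the Minkowski form of the Kakeya conjecture in every dimension.

## V. Conclusion

We have examined the assumption that destinations know the gain into the relay. In the one-way model, removing it destroys the constant gap to the cut-set bound, at all link rates $r\log A$ with $0<r<1$, exactly when the fixed-density Kakeya conjecture holds in dimension $T+1$. In the two-way model without direct links, removing it costs degrees of freedom at link rate $\log A$ for every $T$. There, CF with a quantized gain, time-shared with decode-forward, is approximately optimal for $T=2$.

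We do not know whether the two-way converse can avoid the Kakeya problem for $T\ge3$. Complex Rayleigh fading and a fading direct link are not covered by our results.

## Appendix A: Proofs of Theorem 2 and Corollary 1

### A. Proof of Theorem 2

Averaged over both codebooks, the pairs $(U,V)$ are i.i.d. across blocks. By the random coding argument, it suffices to show that in one block

$$I(U;V)\ge\lambda\log\frac1{\mu(A,\lambda)}-O(1). \tag{9}$$

Let $v=[X_1]$, and let $N$ be uniform on $[-1,1]^T$ and independent of everything else. Define, all modulo $A$,

$$S=gX_1+w(v)+Z_r,\qquad S'=gv+w(v)+N,\qquad G=[gv+w(v)].$$

Modulo $A$ we have $Y_r=U+S$, and $U$ is uniform and independent of $(g,S)$. Therefore

$$I(U;V)\ge TL-h(S|g).$$

Before reduction modulo $A$, the difference $S-G$ has bounded second moment. Thus $h(S|g)\le H(G|g)+O(1)$.

Given $S'$, the vector $G$ has at most $4^T$ possible values. Also $h(S'|g,G)\ge h(S'|g,v)=h(N)\ge0$. Hence

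$$H(G|g)\le I(G;S'|g)+2T\le h(S'|g)+2T.$$

Finally, $TL-h(S'|g)$ is the divergence of the law of $(g,S')$ from the uniform law on $[1,2]\times[0,A)^T$. Given $v$, the pair $(g,\,gv+w(v)+N)$ is uniform on $\tau(v,w(v))$. So $(g,S')$ lies in $E\bmod A$ with probability at least $\lambda$. The uniform law gives this set probability at most $2\mu(A,\lambda)$. By data processing,

$$TL-h(S'|g)\ge\lambda\log\frac1{2\mu(A,\lambda)}-1.$$

These inequalities prove (9). ∎

### B. Proof of Corollary 1

We use the classical planar construction, as presented by Keich [19], in each coordinate. Let $k=\lceil\log(2A+1)\rceil$ and $t_i=1+2i/k$. For a scalar slope $v$, write $v+A=\sum_{i=1}^kb_i2^{k-i}$ with $b_i\in\{0,1\}$. Set $w(v)=-\sum_ib_i2^{k-i}t_i$. Then

$$gv+w(v)=-gA+\sum_{i=1}^kb_i2^{k-i}(g-t_i).$$

Given $g\in[1,2]$, choose $j\le\lceil k/2\rceil$ with $|g-t_j|\le2/k$. The terms with $i<j$ give at most $2^{j-1}$ different sums. The other terms have total magnitude at most

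$$\sum_{i\ge j}2^{k-i}\,\frac{2(i-j+1)}k\le\frac{8\cdot2^{k-j}}k.$$

The cross-section of the union of the tubes at $g$ therefore has length at most $2^{j-1}(16\cdot2^{k-j}/k+2)=O(A/L)$.

Taking the product over the $T$ coordinates gives $\mu(A,1)=O(L^{-T})$. Now apply Theorem 2 with $\lambda=1$. ∎

## Appendix B: Proof of Lemma 1

We first prove a functional inequality for one block. We pass to entropies by the duality used for Brascamp–Lieb inequalities in [20]. We then extend to $n$ blocks by the telescoping behind the Csiszár sum identity [21].

*1) Counting rich slopes.* For every Borel set $E$,

$$\#\{v\in\mathcal D:\ v\text{ is }\lambda\text{-rich for }E\}\le\frac{cL|E|}{\mu(A,\lambda)}. \tag{10}$$

This follows by the standard random translation argument. Let $\mathcal S$ be the set on the left, and assume it is nonempty. The shear $(g,y)\mapsto(g,y+gu)$ preserves volume and adds $u$ to every slope.

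If $u$ is uniform on $\mathbb Z^T\cap[-2A,2A]^T$, each element of $\mathcal D$ lies in $\mathcal S+u$ with probability $|\mathcal S|/(4A+1)^T$. By a union bound, some $m\le cLA^T/|\mathcal S|$ translates of $\mathcal S$ cover $\mathcal D$. Every slope is $\lambda$-rich for the union of the corresponding shears of $E$. Thus $m|E|\ge A^T\mu(A,\lambda)$, which gives (10).

*2) A tail bound.* Fix a finitely supported law of $X$ on one block, and let $\pi$ be the law of $[X_1]$. Let $Q$ be the joint law under which $X$ is independent of $(g,Z_r)$, the latter being distributed as in (1).

Fix $x$ and put $v=[x_1]$. The tubes $\tau(v,x_2+2k)$, $k\in\mathbb Z^T$, cover $[1,2]\times\mathbb R^T$. Since $\|g(x_1-v)\|\le1$, the conditional density of $V$ on the $k$th tube is at most the supremum of the standard Gaussian density over $\{z:\|z-2k\|\le2\}$. These suprema are summable. Hence

$$Q(V\in E\,|\,X=x)\le c\int_0^1\mathbf 1\{v\text{ is }\lambda\text{-rich for }E\}\,d\lambda. \tag{11}$$

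Let $f$ be any probability density on $[1,2]\times\mathbb R^T$, and put $\Phi=f(V)/\pi([X_1])$. Define

$$\beta_\lambda(v)=\sup\{\beta>0:\ v\text{ is }\lambda\text{-rich for }\{f>\beta\}\},$$

with $\sup\emptyset=0$. Since $|\{f>\beta\}|\le1/\beta$, (10) shows that the $j$th largest value of $\beta_\lambda$ is at most $cL/(j\mu(A,\lambda))$. Summing over $j\le|\mathcal D|$ gives

$$\sum_v\beta_\lambda(v)\le\frac{cL^2}{\mu(A,\lambda)}.$$

If $v$ is $\lambda$-rich for $\{f>t\pi(v)\}$, then $\pi(v)\le\beta_\lambda(v)/t$. Apply (11) with $E=\{f>t\pi(v)\}$ and average over $x$. For every $t>0$ we obtain

$$Q(\Phi>t)\le c\int_0^1\min\Big\{1,\frac{L^2}{t\,\mu(A,\lambda)}\Big\}\,d\lambda. \tag{12}$$

The conditional density of $V$ given $X$ is at most one, so we also have $\mathbb E_Q\Phi\le|\mathcal D|$.

*3) A moment bound.* We show that in both parts of the lemma, for large $A$ and uniformly in $f$ and the law of $X$,

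$$p\log\mathbb E_Q\Phi^{1/p}\le B. \tag{13}$$

In part 2, (12) bounds $Q(\Phi>t)$ by a constant multiple of $(L^2A^\epsilon/t)^{1/q}$. Since $p>q$, integrating this tail bounds $\mathbb E_Q\Phi^{1/p}$ by a constant multiple of $(L^2A^\epsilon)^{1/p}$. These constants do not depend on $A$, so (13) holds with $B=2\epsilon L$.

In part 1, we have $p=\epsilon L\ge1$ for large $A$. Split the expectation into three ranges.

- The range $\Phi\le A^{\epsilon/2}$ contributes at most $\sqrt2$.
- The range $A^{\epsilon/2}<\Phi\le A^{2T}$ contributes at most $2^{2T/\epsilon}Q(\Phi>A^{\epsilon/2})$. This tends to zero by (K1) and dominated convergence in (12).
- The range $\Phi>A^{2T}$ contributes at most $2^{2T/\epsilon}A^{-2T}\,\mathbb E_Q\Phi$, which also tends to zero.

Thus $\mathbb E_Q\Phi^{1/p}\le2$ for large $A$. This is (13) with $B=p$.

*4) Passing to entropies.* Let $P$ be a law of $(X,g,Z_r)$ with the same $X$-marginal as $Q$, with finite second moments, and with $D(P\|Q)<\infty$. Take $f$ to be the density of $V$ under $P$. The variational inequality

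$$\mathbb E_P\psi\le D(P\|Q)+\log\mathbb E_Q2^\psi, \tag{14}$$

applied to $\psi=\frac1p\log\Phi$, gives

$$H_P([X_1])-h_P(V)\le pD(P\|Q)+B. \tag{15}$$

*5) Extension to $n$ blocks.* Index the blocks by $b$, and let $U_b=(J,V^{b-1},[X_1]_{b+1}^n)$. Replacing $[X_1]_b$ by $V_b$ one block at a time, the chain rule gives

$$H([X_1]|J)-h(V|J)=\sum_{b=1}^n\Big(H([X_1]_b|U_b)-h(V_b|U_b)\Big).$$

Apply (15) to the conditional law of block $b$ given $U_b$. The average of the divergence over $U_b$ is

$$I(g_b,Z_{r,b};X_b,U_b)\le I(g_b,Z_{r,b};X,J\,|\,g^{b-1},Z_r^{b-1}).$$

The inequality holds because $(X_b,U_b)$ is a function of $(X,J,g^{b-1},Z_r^{b-1})$, and the pairs $(g_b,Z_{r,b})$ are independent across blocks. The right sides sum to $I(g,Z_r;X,J)$, which is finite. This proves (5). ∎

## Appendix C: Proof of Theorem 6

### A. Common steps

Take a reliable sequence of codes and define

$$a=\tfrac1nH(M|V),\qquad e=\tfrac1nH(J|M)=\tfrac1nI(g,Z_r;M,J).$$

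Per block, $a$ is what the relay fails to decode, and $e$ is what it reveals about the gain and the noise.

By Fano's inequality, $H(M_1|M_2,J)$ and $H(M_2|M_1,J)$ are $o(n)$. Hence $I(M;J)\ge nTR_{\max}-o(n)$.

Given $M$, the gains and the past outputs determine the current inputs, so $h(V|M)=h(Z_r)$. Thus

$$I(M;V)=h(V)-h(Z_r)\le nTL+O(n).$$

Since $J$ is a function of $V$, these facts give the bound on $R_{\max}$. They also give

$$e\le T(R_0-R_{\max})+o(1),\qquad a\ge T(R_1+R_2-L)-O(1). \tag{16}$$

We also need

$$H(M\,|\,[X_1],J)=O(n). \tag{17}$$

To prove this, let $Q$ be the law obtained by running the same code with $[X_1]$ fed to the channel in place of $X_1$. Each conditional output mean moves by at most one. The divergence from the true law to $Q$ is therefore $O(n)$.

Under $Q$, the probability of a transcript $j$ given $(m_1,m_2)$ depends on $m_1$ only through $[x_1(m_1,j)]$. So $M_1$ and $M_2$ are independent given $([X_1],J)$ under $Q$. A conditional mutual information is at most the divergence to any law with this conditional independence. Hence $I(M_1;M_2|[X_1],J)=O(n)$ under the true law. The two Fano bounds now give (17).

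By (16), the three parts of the theorem follow respectively from

$$a\le2e+O(\log L),\qquad 2a\le TR_{\min}+Te+O(\log L),\qquad a\le Te+o(L). \tag{18}$$

### B. Part 1

Let $\tilde M$ be a conditionally independent copy of $M$ given $V$. Let $\tilde X$ be the inputs computed from $(\tilde M,J)$, and put $D_i=\tilde X_i-X_i$. The pair $(\tilde M,V)$ has the same law as $(M,V)$. Therefore $\tilde Z_r=Y_r-g\tilde X_1-\tilde X_2$ is standard Gaussian, and

$$gD_1+D_2=Z_r-\tilde Z_r. \tag{19}$$

For block $b$, let $\sigma_b$ be the least nonnegative integer with $\max_i\|D_{i,b}\|\le2^{\sigma_b}$. Then $H(\sigma)=O(n\log L)$.

For a channel use $t$ in block $b$, put $W_{i,t}=\lfloor X_{i,t}/2^{\sigma_b}\rfloor$ and $W_t=(W_{1,t},W_{2,t})$. Define $\tilde W$ from $\tilde X$ in the same way. Finally, set

$$\rho=\frac1n\sum_b\mathbb E\sigma_b,\qquad s=\frac1nH(M|\sigma,J,W).$$

We bound $s$ from both sides.

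*1) Lower bound on $s$.* As in [12] and [15], we use the fact that distant inputs collide only for a small set of gains. For all values of the differences,

$$2^{\sigma_b}\int_1^2\exp\big(-\|\gamma D_{1,b}+D_{2,b}\|_2^2\big)\,d\gamma\le c. \tag{20}$$

This is clear if $\sigma_b=0$. Otherwise, choose a channel use whose differences $(d_1,d_2)$ satisfy $\max\{|d_1|,|d_2|\}>2^{\sigma_b-1}$. If $|d_1|\ge2^{\sigma_b-3}$, the integral is at most $\sqrt\pi/|d_1|$. If not, then $|\gamma d_1+d_2|\ge2^{\sigma_b-2}$ on all of $[1,2]$. Both cases give (20).

The differences are functions of $(M,\tilde M,J)$. Apply (14) with the reference law that makes this triple independent of $g$, and with

$$2^\psi=\prod_b2^{\sigma_b}\exp\big(-\|g_bD_{1,b}+D_{2,b}\|_2^2\big).$$

By (19) and (20), we get $I(M,\tilde M,J;g)\ge n\rho-O(n)$. Since $I(M,J;g)\le ne$,

$$H(\tilde M|M,J)=na+I(\tilde M;V|M,J)\ge n(a+\rho-e)-O(n).$$

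On the other hand, $W$ is a function of $(M,J,\sigma)$, and each entry of $\tilde W$ differs from that of $W$ by at most one. By symmetry, $H(\tilde M|\sigma,J,\tilde W)=ns$. Thus $H(\tilde M|M,J)\le H(\sigma)+O(n)+ns$, and

$$s\ge a+\rho-e-O(\log L). \tag{21}$$

*2) Upper bound on $s$.* This step uses the independence of the messages, through a dependence balance argument in the manner of Hekstra and Willems [22]. Reveal $\sigma,J_1,W_1,J_2,W_2,\dots,J_{nT+1}$ in this order, and put

$$\Sigma_J=\sum_tI(M;J_t|\sigma,J^{t-1},W^{t-1}),\qquad \Sigma_W=\sum_tH(W_t|\sigma,J^t,W^{t-1}).$$

Since $W_t$ is a function of $(M,\sigma,J^t)$, the chain rule gives

$$H(M|\sigma)=ns+\Sigma_J+\Sigma_W. \tag{22}$$

Now follow the conditional mutual information between $M_1$ and $M_2$ as the variables are revealed.

- After $\sigma$ is revealed, it is at most $H(\sigma)$.
- Revealing $W_{i,t}$ cannot increase it, because $W_{i,t}$ is a function of $M_i$ and of what is already revealed.
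- Revealing $J_t$ increases it by at most the corresponding term of $\Sigma_J$.
- At the end it is at least $ns-o(n)$, by the Fano bounds.

Hence $ns\le H(\sigma)+\Sigma_J+o(n)$. With (22), this gives

$$2ns\le H(M)-\Sigma_W+H(\sigma)+o(n). \tag{23}$$

Next, expand $h(V)+H(\sigma,W|V)$ by the chain rule in the order $\sigma,g,W_1,Y_{r,1},W_2,Y_{r,2},\dots$. The terms are bounded as follows.

- We have $h(g|\sigma)\le h(g)=0$.
- The terms for the $W_t$ sum to at most $\Sigma_W$, because $J^t$ is a function of $(g,Y_r^{t-1})$.
- The variable $2^{-\sigma_b}Y_{r,t}-g_bW_{1,t}-W_{2,t}$ has bounded second moment. So the term for $Y_{r,t}$ is at most $\mathbb E\sigma_b+O(1)$.

Therefore

$$h(V)\le H(\sigma)+\Sigma_W+nT\rho+O(n).$$

Insert this in (23) and use $H(M)-h(V)=na-h(Z_r)$. We obtain

$$2s\le a+T\rho+O(\log L). \tag{24}$$

Inequalities (21) and (24) give

$$a\le2e+(T-2)\rho+O(\log L).$$

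For $T=2$, this is the first bound in (18).

### C. Part 2

This is an entropy version of Bourgain's bush argument [23]. Let $V'=(g',Y_r')$ be a conditionally independent copy of $V$ given $(M,J)$. Both observations correspond to the same inputs and the same $J$. Conditional independence gives $I(M;V,V'|J)\le2I(M;V|J)$, that is,

$$2na\le H(M|J)+H(M|V,V').$$

By the Fano bounds, $H(M|J)\le nTR_{\min}+o(n)$.

For the other term, note that

$$Y_r-Y_r'=(g-g')X_1+Z_r-Z_r',$$

where $Z_r$ and $Z_r'$ are each standard Gaussian. Thus $H([Z_r-Z_r'])=O(n)$.

Put $\gamma_b=\max\{|g_b-g_b'|,1/A\}$. Given $V$, $V'$ and $[Z_r-Z_r']$, block $b$ of $[X_1]$ has at most $(c/\gamma_b)^T$ possible values. By (17),

$$H(M|V,V')\le T\sum_b\mathbb E\log\frac1{\gamma_b}+O(n).$$

If $g$ and $g'$ were independent, the mean of $\prod_b\gamma_b^{-1}$ would be at most $(cL)^n$. Also $I(g;g')\le I(g;M,J)\le ne$. Hence (14) gives

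$$\sum_b\mathbb E\log\frac1{\gamma_b}\le ne+O(n\log L).$$

This proves the second bound in (18).

### D. Part 3

We have $H(M|J)=H(M)-H(J)+ne$ and $h(V|J)=h(V)-H(J)$. With (17), these give

$$H([X_1]|J)-h(V|J)\ge H(M)-h(V)+ne-O(n)\ge n(a+e)-O(n).$$

The inputs are functions of $(M,J)$, so $I(g,Z_r;X,J)\le ne$. Lemma 1 allows arbitrary dependence between the inputs and $(g,Z_r)$, so it applies to adaptive codes. Under (K3), with $p=T+1+\epsilon$, it yields

$$a\le(T+\epsilon)e+2\epsilon L+O(1)$$

for large $A$. Since $e\le TrL$ and $\epsilon$ is arbitrary, the third bound in (18) follows. ∎

## References

[1] P. Zhong, A. Abu Al Haija, and M. Vu, "On compress-forward without Wyner-Ziv binning for relay networks," arXiv:1111.2837, 2011.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

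[4] S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] R. Kolte, A. Özgür, and A. El Gamal, "Capacity approximations for Gaussian relay networks," arXiv:1407.3841.

[6] J. Hou and G. Kramer, "Short message noisy network coding with a decode-forward option," arXiv:1304.1692.

[7] W. Nam, S.-Y. Chung, and Y. H. Lee, "Capacity of the Gaussian two-way relay channel to within 1/2 bit," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] J. Kang, O. Simeone, J. Kang, and S. Shamai, "Joint signal and channel state information compression for the backhaul of uplink network MIMO systems," arXiv:1306.0865.

[9] Y. Song, H. Xu, K. Wan, K.-K. Wong, G. Caire, and S. Shamai, "Achievable rates for a distributed antenna system with no channel state information at the central processor," arXiv:2507.19177.

[10] J. Sebastian and S. Diggavi, "Generalized degrees of freedom of noncoherent diamond networks," arXiv:1802.02667.

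[11] A. Lapidoth, S. Shamai, and M. Wigger, "On the capacity of fading MIMO broadcast channels with imperfect transmitter side-information," in *Proc. Allerton Conf.*, 2005.

[12] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[13] A. G. Davoodi and S. A. Jafar, "Network coherence time matters: Aligned image sets and the degrees of freedom of interference networks with finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[14] T. Wolff, "Recent work connected with the Kakeya problem," in *Prospects in Mathematics*, Amer. Math. Soc., 1999.

[15] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[16] H. Wang and J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions," arXiv:2502.17655.

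[17] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," *Period. Math. Hungar.*, vol. 78, 2019.

[18] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] U. Keich, "On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, vol. 31, 1999.

[20] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[22] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[23] J. Bourgain, "Besicovitch type maximal operators and applications to Fourier analysis," *Geom. Funct. Anal.*, vol. 1, 1991.
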